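# A Short Convergence Proof for Δ-DOGS with Uniformly Regular Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Δ-DOGS algorithm of Beyhaghi, Cavaglieri and Bewley minimizes a function over a box by repeatedly minimizing a search function: an interpolant minus $K$ times an uncertainty function built on a Delaunay triangulation. We give a short proof that the unmodified algorithm converges to the global minimum under their curvature condition on $K$. We assume either that the interpolants share a Lipschitz constant, or that the search functions are equicontinuous, as the original proof does tacitly. The argument consists of one convexity inequality, one parabola and the pigeonhole principle. Some uniformity assumption is necessary: we give an example with smooth interpolants, bounded in a Hölder norm, in which the algorithm fails. For the cubic polyharmonic spline in $\mathbb R^d$, the Lipschitz assumption holds automatically if the cost function has Sobolev smoothness $(d+3)/2$.

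## 1 Introduction

This paper concerns the convergence of an algorithm for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in B=[a_1,b_1]\times\dots\times[a_d,b_d], \tag{1}$$

where $a_k<b_k$ and $f$ is continuous. We write $x^*$ for a global minimizer and $f^*=f(x^*)$.

Response surface methods, surveyed in [6], choose each evaluation point from a model of $f$ and a measure of its uncertainty. In Δ-DOGS [3], the model is an interpolant and the uncertainty is piecewise quadratic on a Delaunay triangulation. The main result of [3], Theorem 1, asserts global convergence when the weight $K$ of the uncertainty dominates the curvature of the interpolation error on the simplex containing $x^*$.

The proof in [3] notes that each search function is uniformly continuous, and then uses a single modulus of continuity for all of them. This is a real assumption. The uncertainty function becomes arbitrarily steep when a data point approaches the boundary of $B$, and Section 3 shows that the theorem is false for general smooth interpolants.

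Later proofs handle the boundary by changing the algorithm. The journal version [4] takes uniformly Lipschitz interpolants and bounds the slope of the uncertainty function by the largest circumradius. It then moves some evaluation points to the boundary in order to keep the circumradii bounded.

The closest argument to ours is that of the grid-based variant [2], also presented in [1, Lemmas 3 and 5]. There a minimizer of the search function is compared with a nearby grid point at which the same constraints are active. The comparison uses bounded Hessians, the KKT conditions, and the fact that the uncertainty function is the maximum of its quadratic pieces.

We take the convexity step from [3], and the idea of comparing points on a common face from [2]. Counting evaluations by a covering is standard in Lipschitz optimization, which goes back to [7]. The simplification comes from two observations. First, no grid or projection is needed, because the pigeonhole principle supplies an earlier evaluation point on the same face. Second, if the segment from that point is prolonged beyond the minimizer, the comparison follows directly from the definition of a Delaunay triangulation. Circumradius bounds, the maximum formula and the KKT conditions are then all unnecessary.

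Section 2 states the algorithm, proves the theorem, and checks the Lipschitz assumption for splines of sufficiently smooth functions. Section 3 gives the counterexample. The proof of the theorem uses neither the spline estimate nor the counterexample.

## 2 The algorithm and its convergence

**Algorithm 1** ([3]). *Fix $K\ge0$ and a finite set $S_0\subset B$ containing the vertices of $B$. For $n=0,1,2,\dots$:*

1. *Choose a continuous function $p_n$ on $B$ with $p_n=f$ on $S_n$.*
2. *Form a Delaunay triangulation of $S_n$.*
3. *For each closed $d$-simplex $\sigma$, with circumcenter $z_\sigma$ and circumradius $R_\sigma$, let $q_\sigma(x)=R_\sigma^2-\|x-z_\sigma\|^2$ for $x\in\mathbb R^d$. Define the uncertainty function by $e_n=q_\sigma$ on $\sigma$.*
4. *Let $x_{n+1}$ minimize the search function $c_n=p_n-Ke_n$ over $B$, and put $S_{n+1}=S_n\cup\{x_{n+1}\}$.*

Two simplices meet in the convex hull of their common vertices. The affine function $q_\sigma-q_\tau$ vanishes at those vertices, so $e_n$ is well defined and continuous. It vanishes on $S_n$, so $c_n=f$ on $S_n$. By definition, a triangulation is Delaunay when no data point lies strictly inside a circumsphere, that is,

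$$q_\sigma(y)\le0\qquad\text{for every simplex }\sigma\text{ and every }y\in S_n. \tag{2}$$

**Lemma 1.** *Let $p_n$ be $L$-Lipschitz, and let $x=x_{n+1}$, $y\in S_n$ and $r=\|x-y\|$. If $x(t)=x+t(x-y)$ lies in $B$ for all small $t>0$, then*

$$Ke_n(x)\le Lr+Kr^2 .$$

*Proof.* There are finitely many simplices, so one of them, $\sigma$, contains $x(t)$ for a sequence of values $t\downarrow0$. Being closed, it also contains $x$. Along the line, $q_\sigma$ is a parabola:

$$q_\sigma(x(t))=e_n(x)+\beta t-r^2t^2\qquad(t\in\mathbb R)$$

for some $\beta$. For $t$ in our sequence, $c_n(x)\le c_n(x(t))$ gives

$$K(\beta t-r^2t^2)\le p_n(x(t))-p_n(x)\le Lrt .$$

Dividing by $t$ and letting $t\downarrow 0$, we get $K\beta\le Lr$. At $t=-1$ we have $x(t)=y$, and (2) gives $e_n(x)\le\beta+r^2$. Multiply by $K$. □

**Theorem 1.** *Suppose that, for every $n$, the point $x^*$ lies in a simplex $\sigma_n$ of the $n$-th triangulation on which $f$ and $p_n$ are twice differentiable and*

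$$K\ge\tfrac12\,\lambda_{\max}\big(\nabla^2f-\nabla^2p_n\big). \tag{3}$$

*Suppose also that one of the following holds:*

- *(a) the interpolants $p_n$ have a common Lipschitz constant $L$;*
- *(b) the search functions $c_n$ have a common nondecreasing modulus of continuity $\omega$.*

*Then $f(x_n)\to f^*$, and so every limit point of $(x_n)$ is a global minimizer. More precisely, let $m\ge1$ be an integer and $h=\operatorname{diam}(B)/m$. For all but at most $(m+2)^d$ indices $n\ge1$,*

$$f(x_n)-f^*\le\begin{cases}3Lh+Kh^2&\text{under (a)},\\ 2\omega(h)&\text{under (b)}.\end{cases} \tag{4}$$

*Proof.* On $\sigma_n$, the function $c_n-f$ has Hessian $\nabla^2p_n-\nabla^2f+2KI$, so it is convex by (3). It vanishes at the vertices, so it is nonpositive at $x^*$. Hence

$$c_n(x_{n+1})\le c_n(x^*)\le f^*. \tag{5}$$

Partition each $[a_k,b_k]$ into its two endpoints and $m$ intervals of equal length that make up $(a_k,b_k)$. The products of these pieces partition $B$ into $(m+2)^d$ cells of diameter at most $h$. Each cell receives a first point at most once. It therefore suffices to prove (4) for $x=x_{n+1}$ when its cell already contains a point $y\in S_n$.

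Assume (a). Every coordinate in which $x$ and $y$ differ is strictly between its bounds at $x$, so Lemma 1 applies. Since $p_{n+1}$ interpolates $f$ at both points, $f(x)\le f(y)+Lh$. Since $f(y)=p_n(y)\le p_n(x)+Lh$, inequality (5) and Lemma 1 give

$$f(x)\le p_n(x)+2Lh=c_n(x)+Ke_n(x)+2Lh\le f^*+3Lh+Kh^2 .$$

Assume (b). Then (5) gives directly

$$f(x)=c_{n+1}(x)\le c_{n+1}(y)+\omega(h)=c_n(y)+\omega(h)\le f^*+2\omega(h).$$

This proves (4). As $m$ is arbitrary, $f(x_n)\to f^*$. □

**Remark 1.** Case (b) is the theorem of [3] with its tacit assumption written out, and in that case the argument is essentially the original one. Case (a) is the substantial one, since it assumes nothing about the triangulations or the slope of $e_n$. That slope has no bound valid for all data sets. If $B=[-1,1]\times[0,1]$ and the data points are the corners and $(0,\delta)$, then the uncertainty is $0$ at $(0,\delta)$ and $1$ at $(0,0)$.

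**Remark 2.** In [3], convergence is phrased as a stopping rule: for each $\varepsilon>0$ there is a $\delta>0$ such that a new point within $\delta$ of an old one has value at most $f^*+\varepsilon$. This follows from Theorem 1. Only finitely many $n$ have $f(x_{n+1})>f^*+\varepsilon$. For these, $x_{n+1}\notin S_n$ by (5), so any positive $\delta$ smaller than their distances $\operatorname{dist}(x_{n+1},S_n)$ will do.

### 2.1 Polyharmonic spline interpolation

Algorithm 1 allows any interpolant. The one implemented in [3] is the cubic polyharmonic spline on $S=S_n$,

$$p(x)=\sum_{y\in S}w_y\|x-y\|^3+\ell(x),\qquad p=f\text{ on }S,$$

where $\ell$ is affine and the measure $w=\sum_y w_y\delta_y$ annihilates affine functions. For smooth $f$, this choice makes (a) automatic. This is a consequence of Duchon's variational theory [5] (see also [8]), and we include the standard argument for completeness.

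**Proposition 1.** *Suppose that $f$ extends to a continuous function in $H^{(d+3)/2}(\mathbb R^d)$, as it does if it is $C^k$ near $B$ for an integer $k\ge(d+3)/2$. Then the splines on all finite sets $S\subset B$ containing the vertices of $B$ have a common Lipschitz constant on $B$. For such $f$ and these interpolants, (3) alone implies $f(x_n)\to f^*$.*

*Proof.* Consider real, finitely supported measures $\mu=\sum_y\mu_y\delta_y$ that annihilate affine functions. The transform $\hat\mu(\xi)=\sum_y\mu_y\exp(i\xi\cdot y)$ is bounded, and is $O(\|\xi\|^2)$ at the origin. So

$$\langle\mu,\nu\rangle=\operatorname{Re}\int\hat\mu\,\overline{\hat\nu}\;\|\xi\|^{-d-3}\,d\xi$$

defines an inner product, whose norm we denote by $\|\cdot\|_*$. By rotation and scaling,

$$\int\Big(\cos(\xi\cdot u)-1+\tfrac12(\xi\cdot u)^2\Big)\|\xi\|^{-d-3}\,d\xi=\gamma\|u\|^3,\qquad 0<\gamma<\infty .$$

Put $u=y-y'$ and sum against $\mu_yw_{y'}$. The polynomial terms cancel and $\mu(\ell)=0$, so $\langle\mu,w\rangle=\gamma\,\mu(p)$.

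Fourier inversion and the Cauchy–Schwarz inequality give $|\mu(f)|\le A\|\mu\|_*$, where $A$ depends only on the extension of $f$. Thus $\|w\|_*^2=\gamma\,w(p)=\gamma\,w(f)\le\gamma A\|w\|_*$. It follows that $\|w\|_*\le\gamma A$, and so

$$|\mu(p)|\le A\|\mu\|_*\qquad\text{for every such }\mu. \tag{6}$$

Let $v_0$ be a vertex of $B$ and $v_1,\dots,v_d$ its neighbors. Below, $C$ denotes constants depending only on $B$. For $x,y\in B$, write $x-y=\sum_k\theta_k(v_k-v_0)$, where $|\theta_k|\le C\|x-y\|$. The measure

$$\mu=\delta_x-\delta_y-\sum_k\theta_k(\delta_{v_k}-\delta_{v_0})$$

annihilates affine functions. For smooth $g$, the mean value inequality gives $|\mu(g)|\le C\|x-y\|\sup_B\|\nabla g\|$. Apply this to $g=\exp(i\xi\cdot{})$, and to the same function minus its linearization at $v_0$. We obtain

$$|\hat\mu(\xi)|\le C\|x-y\|\min(\|\xi\|,\|\xi\|^2),$$

and hence $\|\mu\|_*\le C\|x-y\|$. Since $p=f$ at the vertices, (6) yields

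$$|p(x)-p(y)|\le C\Big(A+\sum_k|f(v_k)-f(v_0)|\Big)\|x-y\| .$$

The last assertion is then Theorem 1 under (a). □

## 3 Results on a test function

The following example shows that the uniformity assumption in Theorem 1 cannot be deleted. It also shows that "Lipschitz" in (a) cannot be replaced by "Hölder" or "equicontinuous". Take $B=[-1,1]\times[0,1]$, let $S_0$ be its four corners, and set $K=1$ and

$$f(s,t)=t\,(1-s^2)(1-2s^2).$$

The minimum is $f^*=-1/8$, attained at $x^*=(\pm\sqrt3/2,\,1)$.

**Proposition 2.** *For each $\alpha\in(0,1)$ there are $C^\infty$ interpolants $p_n$ that satisfy (3) and converge to $f$ in $C^{0,\alpha}(B)$, but for which $x_n\to(0,0)$ and every evaluated value of $f$ is nonnegative.*

*Proof.* For any simplex $\sigma$, the function $q_\sigma-(1-s^2+t-t^2)$ is affine. By (2) it is nonpositive at the corners, and hence on $B$. Since $|s|(3-2s^2)\le2$, it follows that at every step

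$$f-e_n\ge-1+s^2+t^2-ts^2(3-2s^2)\ge-1+(|s|-t)^2\ge-1\quad\text{on }B. \tag{7}$$

Suppose inductively that all points of $S_n$ other than the corners are interior to $B$. The bottom side of $B$ is then an edge of a triangle $T_n$. On that side $e_n=1-s^2$, so $(f-e_n)(0,0)=-1$.

For small $\rho>0$, the closed disc $D$ with center $z=(0,\rho)$ and radius $\rho/2$ lies in the interior of $T_n$. Moreover $(f-e_n)(z)<-1+C_n\rho$, for some $C_n>0$ independent of $\rho$. Fix a smooth function $\psi$ with $\psi(0)=1$ that vanishes outside the disc of radius $1/2$ about the origin, and put

$$p_n(x)=f(x)-C_n\,\rho\;\psi\big((x-z)/\rho\big).$$

This interpolates $f$, because $D$ contains no data point. The $C^{0,\alpha}$ norm of $p_n-f$ is $O(C_n\rho^{1-\alpha})$. Choose $\rho$ so small that both $\rho$ and this norm are at most $1/(n+1)$.

Now $c_n(z)<-1$, while $c_n\ge-1$ outside $D$ by (7). Thus $x_{n+1}\in D$, which continues the induction. It also shows that $x_n\to(0,0)$, and that $f(x_{n+1})\ge0$, because $|s|\le1/2$ on $D$.

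Finally, $T_n$ meets the top side of $B$ at most in a corner, so $x^*\notin T_n$. Any triangle containing $x^*$ is therefore disjoint from $D$. Near that triangle $p_n=f$, so (3) holds strictly. □

## 4 Conclusions

We have proved that the original Δ-DOGS algorithm converges under its curvature condition on $K$, provided that the interpolants share a Lipschitz constant or the search functions are equicontinuous. The only geometric input is the empty-sphere property (2). In the Lipschitz case, the proof also shows that only $O(\varepsilon^{-d})$ evaluations can exceed $f^*+\varepsilon$ as $\varepsilon\to0$.

The statement in [3], read with arbitrary smooth interpolants and no uniformity assumption, is false by Proposition 2. For the cubic polyharmonic spline, no such assumption is needed when $f$ has Sobolev smoothness $(d+3)/2$. For splines of rougher cost functions, we have not determined whether (a) or (b) can be dispensed with.
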